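# The Price of Privacy in Sharing Public Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fairly $m$ divisible, unit-size public goods can be shared among $n$ agents with linear utilities when their reports must remain private. The capacity is $c\in[1,m]$. The mechanism may block an agent from part of what is stored, may use $\tau\ge1$ times the capacity, and need only be jointly differentially private. For $\epsilon\le1$ and $0<\delta\le1/n^2$, we show that the best multiplicative approximation of the core is

$$1+\frac1\tau\min\Big\{n,\ \frac mc,\ \frac{m}{\epsilon n},\ \frac{1+\sqrt{\tau c/n}}{\epsilon}\Big\},$$

up to factors polylogarithmic in $m/\delta$. For $\delta=0$ the square root is dropped, and the bound is tight up to factors polylogarithmic in $m$. With constant $\epsilon$ and $\tau=1$, the worst cases of these expressions are of order $m^{1/4}$ and $m^{1/3}$. The lower bounds use binary utilities and hold even if privacy is required only against a single observer. The matching mechanism is approximately truthful when $\epsilon$ and $m\delta$ are small, and runs in polynomial time when $\delta>0$.

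# Chapter 1: Introduction

Shared caches and deduplicated storage save space because one stored copy serves every user who wants it. The same feature leaks information: a user who finds a file already present learns that someone else asked for it [11].

We consider $n$ agents, $m$ divisible items of unit size, and a capacity $c\in[1,m]$. Utilities are linear. Fairness is measured by the core, which requires that no group would do better by withdrawing its proportional share of the capacity. Without privacy, a core allocation always exists [20].

Kananian [15] gives a differentially private algorithm for allocating such goods, and bounds its convergence rate and its violation of the capacity. Both bounds deteriorate when $m$ is large compared with $n$. That thesis also raises the possibility of using jointly private optimization, but sets it aside because the available methods do not handle its consensus constraints. We ask how much any jointly private method could achieve.

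Joint privacy helps only if agents can see different outcomes. In a cache they can, since the operator may block a user from a cached file, as FairRide does [25]. The following example shows what remains difficult. Suppose that $k$ firms rent a cache, and each pays for $b$ files. Half of the files that a firm reads are also read by the others, and the rest are its own. By pooling their space, the firms could each have about $kb$ useful files. To achieve this, the operator must grant each firm mostly common files, and so tell it which of its files its competitors read. A few such hints can be hidden by noise. As $b$ grows, there are too many to hide.

In this work, we determine the resulting loss up to logarithmic factors. Suppose the mechanism may use capacity $\tau c$, where $\tau\ge1$. For $0<\epsilon\le1$, define

$$G=\min\Big\{n,\frac mc,H\Big\},\qquad H=\frac1\epsilon\cdot\begin{cases}\min\{m/n,\ 1+\sqrt{\tau c/n}\}&\text{if }\delta>0,\\ \min\{m/n,\ 1+\tau c/n\}&\text{if }\delta=0.\end{cases}\tag{1.1}$$

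**Lower bound (Theorem 15).** Let $\delta\le1/n^2$. Any $(\epsilon,\delta)$-jointly private mechanism that approximates the core within a factor $\rho$, with probability at least $1/2$, has $\rho=\Omega(1+G/\tau)$. This holds even if the capacity bound is met only in expectation and observers do not collude. In particular, it covers every mechanism in the model of [15].

**Upper bound (Theorems 7 and 10).** With blocking, a jointly private mechanism matches this bound within a factor $O(\log^2(2m/\delta))$, or $O(\log^2(2m))$ when $\delta=0$. It never uses more than $\tau c$. Misreporting raises an agent's expected utility by a factor of at most $e^\epsilon+3m\delta$.

Thus, for constant $\epsilon$ and $c\le n$, a polylogarithmic approximation is possible even when items far outnumber agents. When $n$, $m/c$ and $c/n$ are all polynomial in $m$, and no extra capacity is available, a polynomial loss is unavoidable. Our upper bound does not approach 1, so it complements the asymptotic guarantees known for $n\gg m$ [6, 16].

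We review earlier work in §2 and define the model in §3. We present the mechanism in §4, and analyze its privacy in §5 and its fairness in §6. The lower bound is proved in §7. In §8, we determine how much extra capacity a constant approximation requires.

# Chapter 2: Related Works

## 2.1 Private fair allocation

Fain et al. [6] used the exponential mechanism [22] to find an approximate core allocation with approximate truthfulness. Kananian [15] used a noisy alternating direction method of multipliers instead, and Kananian et al. [16] went on to obtain asymptotic core guarantees. These works publish one allocation for everybody. In that model, the worst-case factor is linear in $m$ for $\delta\le1/m$, for an elementary reason. If $n=c=1$, some item receives at most $1/m$ in expectation when the agent reports zero, and hence at most $e^\epsilon/m+\delta$ when she wants only that item.

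Manurangsi and Suksompong [21] and Dupré la Tour [4] studied private envy-free division of indivisible goods. There, a good serves one agent and the whole allocation is published. Ghazi et al. [9] studied privacy of the misses in online caching, without group fairness.

## 2.2 Joint differential privacy

Kearns et al. [19] introduced joint privacy, and Kannan et al. [17] introduced the weaker marginal privacy. Hsu et al. [12] formalized the billboard approach, in which each agent's outcome depends on her own report and on one differentially private public signal. Our mechanism has this form. Hsu et al. [13] and Huang and Zhu [14] solved convex and packing programs under joint privacy, with errors that grow polynomially in the number of coupling constraints. Our problem has such a constraint for every agent and item. We know of no earlier bounds for the core under joint privacy.

## 2.3 Private selection

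Gupta et al. [10] analyzed repeated uses of the exponential mechanism by charging each person only for the choices to which she contributes. Kaplan et al. [18] found heavy hitters with error about $\sqrt t/\epsilon$, assuming that each person contributes to at most $t$ of them. Ghazi et al. [8] showed that about $t/\epsilon$ is optimal under pure privacy. We use the same style of accounting. Each agent's total contribution is bounded by a smoothed Nash welfare objective, whose local optima were related to the core by Fain et al. [7].

## 2.4 Fingerprinting

Our main lower bound uses the fingerprinting method [2, 5], in the score function form of Cai et al. [3]. The closest argument is that of Steinke and Ullman [26] for selecting the most popular items. Peter et al. [24] extended fingerprinting to weak accuracy guarantees, and Aliakbarpour et al. [1] applied it to jointly private estimation.

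Two features of our problem need a further idea. The selected set is never published, and each agent's outcome may depend arbitrarily on her own report. We construct a distribution under which every agent, conditioned on her own report, faces a fingerprinting instance with an atom at zero popularity. Her utility can then be charged to items that nobody else uses.

# Chapter 3: Problem Formulation

There are $n$ agents and $m$ items of unit size, and $1\le c\le m$. Agent $i$ reports $u_i\in\mathbb R_{\ge0}^m$, and her share of the capacity is $b=c/n$. Items of other integer sizes can be cut into unit pieces, after which our upper bounds apply with $m$ equal to the total size.

The convex program in [15] gives each agent a copy $x_i$ of the allocation $z$ and imposes $x_i=z$. Blocking relaxes this constraint to $x_i\le z$.

**Definition 1** (Outcome). *An outcome is a tuple $x=(x_1,\dots,x_n)$ with $x_i\in[0,1]^m$. Agent $i$ observes $x_i$ and has utility $U_i=u_i^Tx_i$. The load of $x$ is $\sum_j\max_ix_{ij}$.*

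The best utility that agent $i$ can obtain from capacity $t$ is

$$\operatorname{top}_i(t)=\max\{u_i^Tz: z\in[0,1]^m,\ \|z\|_1\le t\}.$$

This function is concave and nondecreasing, and it vanishes at zero.

**Definition 2** (Sharing Incentive). *An outcome satisfies sharing incentive if $U_i\ge\operatorname{top}_i(b)$ for every $i$.*

**Definition 3** (Approximate Core [6]). *For $\rho\ge1$, an outcome lies in the $\rho$-core if there is no nonempty set $T$ of agents and $z\in[0,1]^m$ such that $\|z\|_1\le|T|b$ and $u_i^Tz>\rho U_i$ for every $i\in T$.*

A mechanism maps each profile $u=(u_1,\dots,u_n)$ to a random outcome. We allow it a load of $\tau c$, while coalitions remain entitled to their shares of $c$. Throughout, $\tau\ge1$, $0<\epsilon\le1$ and $0\le\delta<1$.

# Chapter 4: Algorithm

Write $C=\tau c$ and $d=C/n$. If $C\ge m$, we give every agent every item, which is perfectly private and lies in the 1-core. We therefore assume $C<m$ in §4–§6.

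The algorithm splits $C$ into three equal parts. The first is spread uniformly over the items. The second is divided equally among the agents for personal use. The third is available for items in high demand, and it is the only part that needs randomization.

To measure demand, we truncate and rescale each report. Set $v_i=0$ if $u_i=0$, and otherwise set

$$w_i=\operatorname{top}_i(d)+\frac Cm\|u_i\|_1,\qquad v_{ij}=\frac{\min\{u_{ij},\ \operatorname{top}_i(d)/d\}}{w_i}.$$

Let $\nu=\min\{n,m\}/C$ and $h=1/\lceil\nu\rceil$. These definitions give

$$v_{ij}\le\nu,\qquad\|v_i\|_1\le m,\qquad h\nu\le1,\qquad1/h\le m.\tag{4.1}$$

For $y$ in the grid $Y=\{0,h,2h,\dots,1\}^m$, call item $j$ *open* if $y_j<1$. Define the potential, and the gain of an open item, by

$$\Phi(y)=\sum_i\ln(1+v_i^Ty),\qquad g_j(y)=\Phi(y+he_j)-\Phi(y).$$

Given a failure probability $\beta\in(0,1)$, we set

$$(L,\kappa)=\begin{cases}\Big(\ln\dfrac{4m^3}{\beta\delta},\ \dfrac{\epsilon}{6L\sqrt{h\nu}}\Big)&\text{if }\delta>0,\\[2mm] \Big(\ln\dfrac{4m^3}{\beta},\ \dfrac{\epsilon}{2L}\Big)&\text{if }\delta=0,\end{cases}\qquad\theta=\frac{6Lh}{d}+\frac{2L}{\kappa}.\tag{4.2}$$

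These parameters do not depend on the reports. By (4.1), each agent's term in $\Phi$ lies in $[0,L]$.

**Algorithm 1: Jointly private sharing**

1. If $\delta>0$, start from $y=0$ and repeatedly draw an option with probability proportional to its weight. The option *stop* has weight 1 and ends the loop. Each open item $j$ has weight $\exp(\kappa(g_j(y)-\theta))$, and drawing it adds $h$ to $y_j$.
2. If $\delta=0$, draw $y\in Y$ with probability proportional to $\exp(\kappa(\Phi(y)-\theta\|y\|_1/h))$.
3. If $\|y\|_1>C/3$, reset $y$ to zero.
4. Set $\bar y_j=\max\{y_j,\ C/(3m)\}$ for every $j$.
5. Give each agent $i$ a vector $x_i\in[0,1]^m$ that maximizes $u_i^Tx_i$ subject to $\sum_j(x_{ij}-\bar y_j)_+\le d/3$. Break ties by a fixed rule.

For $\delta>0$, there are at most $m^2+1$ draws, each requiring $O(nm)$ real operations. For $\delta=0$, the draw is from an exponentially large set, and we make no claim of efficiency.

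# Chapter 5: Privacy

Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\mathbb P(X\in S)\le e^\epsilon\mathbb P(X'\in S)+\delta$ for every event $S$, and likewise with their roles exchanged. Integrating over level sets then gives

$$\mathbb EF(X)\le e^\epsilon\,\mathbb EF(X')+\delta B\qquad\text{whenever }0\le F\le B.\tag{5.1}$$

**Definition 4** (Joint and marginal privacy [19, 17]). *A mechanism is $(\epsilon,\delta)$-jointly private if, for any two profiles that differ only in one report $u_\ell$, the two resulting tuples $(x_i)_{i\ne\ell}$ are $(\epsilon,\delta)$-close. It is marginally private if this holds for each $x_i$ with $i\ne\ell$ separately.*

Ordinary differential privacy implies joint privacy, which implies marginal privacy. As in [15], we control the privacy loss through Rényi divergence.

**Lemma 5** (Rényi to approximate privacy [23]). *Let $P,P'$ be distributions with the same finite support, and let $\lambda>0$ and $0<\delta<1$. If $\mathbb E_P[(P/P')^\lambda]\le e^{\lambda\epsilon_0}$, then $P(S)\le e^{\epsilon_0+\ln(1/\delta)/\lambda}P'(S)+\delta$ for every $S$.*

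The next lemma charges a draw only for the option that is actually chosen. Its proof is in Appendix A.1.1.

**Lemma 6.** *Let $P$ have full support on a finite set, and let $P'(o)\propto P(o)e^{-t_o}$. If $\lambda\ge1$ and $|\lambda t_o|\le1/3$ for every $o$, then*

$$\mathbb E_{o\sim P}\Big[\big(P(o)/P'(o)\big)^\lambda e^{-3\lambda^2t_o^2}\Big]\le1.$$

**Theorem 7.** *Algorithm (1) is $(\epsilon,\delta)$-jointly private. Whatever the others report, an agent's expected utility from any misreport is at most $e^\epsilon+3m\delta$ times her expected utility from the truth.*

*Proof.* We first show that changing one report gives $(\epsilon,\delta)$-close vectors $y$. For $\delta=0$, the change moves $\Phi$ by at most $L$ everywhere. Each probability in Line (2) therefore changes by a factor of at most $e^{2\kappa L}=e^\epsilon$.

For $\delta>0$, let $\lambda=2L/\epsilon\ge1$. At a state $y$, let $a_o$ and $a'_o$ be the changed agent's contributions to $g_o(y)$ under her two reports. Both are zero for *stop*. The two distributions of the next draw are related as in Lemma (6), with $t_o=\kappa(a_o-a'_o)$. Since $a_o,a'_o\in[0,h\nu]$, we have $|\lambda t_o|\le\sqrt{h\nu}/3\le1/3$.

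Along any sequence of draws, the chosen values $a_o$ telescope to at most $L$, and so do the values $a'_o$. Hence

$$\sum\lambda^2t_o^2\le\lambda^2\kappa^2h\nu\sum(a_o+a'_o)\le2L/9.$$

Let $P,P'$ be the two distributions of the whole sequence. Applying Lemma (6) conditionally at each draw gives

$$\mathbb E_P[(P/P')^\lambda]\le e^{2L/3}=e^{\lambda\epsilon/3}.$$

Since $\ln(1/\delta)/\lambda\le\epsilon/2$, closeness follows from Lemma (5).

Each $x_i$ is a function of $y$ and $u_i$ alone, which proves joint privacy.

Finally, let $F(y)$ be the optimal value in Line (5) for the true utility $u_i$. A truthful agent receives $F(y)$, and no report gives her more at the same $y$. Moreover, $\|u_i\|_1/(3m)\le F\le\|u_i\|_1$. The incentive bound follows from (5.1). □

# Chapter 6: Fairness

## 6.1 Preliminaries

**Definition 8** (Balanced vector). *A vector $y\in Y$ is balanced if $\|y\|_1\le C/3$ and $g_j(y)\le2\theta$ for every open item $j$.*

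The following lemma is proved in Appendix A.1.2.

**Lemma 9.** *The vector produced by Line (1) or Line (2) is balanced with probability at least $1-\beta$.*

## 6.2 Fairness of Algorithm (1)

**Theorem 10.** *The outcome of Algorithm (1) always has load at most $\tau c$, and always gives each agent at least $\min\{1,\tau/3\}\operatorname{top}_i(b)$. With probability at least $1-\beta$, it lies in the $\rho$-core for*

$$\rho=\min\Big\{3\max\Big\{1,\frac n\tau\Big\},\ \frac{3m}{\tau c},\ 7+\frac{168L+672L^2H}{\tau}\Big\}=O\big(L^2(1+G/\tau)\big).\tag{6.1}$$

*Proof.* The load is at most $\|\bar y\|_1+nd/3\le C$. By Line (5),

$$U_i\ge\operatorname{top}_i(d/3)\ge\frac{\operatorname{top}_i(d)}3,\qquad U_i\ge\frac{C}{3m}\|u_i\|_1,\qquad U_i\ge u_i^Ty.\tag{6.2}$$

The individual guarantee follows from concavity and $d=\tau b$. No coalition can give agent $i$ more than $\operatorname{top}_i(c)$, which is at most both $\max\{1,n/\tau\}\operatorname{top}_i(d)$ and $\|u_i\|_1$. This proves the first two bounds in (6.1).

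For the third, suppose that Line (1) or (2) produced a balanced $y$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, every open item satisfies

$$\sum_i\frac{v_{ij}}{1+v_i^Ty}\le\frac{2g_j(y)}h\le\frac{4\theta}h.\tag{6.3}$$

Consider a coalition $T$ and $z\in[0,1]^m$ with $\|z\|_1\le|T|b$. An agent with $u_i=0$ cannot gain, so assume that $T$ contains none.

Fewer than $d$ items have $u_{ij}>\operatorname{top}_i(d)/d$, since otherwise capacity $d$ would yield more than $\operatorname{top}_i(d)$. The total value of the truncated items is therefore at most $\operatorname{top}_i(d)\le w_i$. Also, $z_j\le y_j$ for every item that is not open. Thus

$$u_i^Tz\le w_i(1+v_i^Tz)\le w_i\Big(1+v_i^Ty+\sum_{j\text{ open}}v_{ij}z_j\Big).$$

By (6.2), $w_i(1+v_i^Ty)\le7U_i$. Dividing, averaging over $T$ and using (6.3), we get

$$\frac1{|T|}\sum_{i\in T}\frac{u_i^Tz}{U_i}\le7\Big(1+\frac{4\theta b}h\Big)=7+\frac{168L}\tau+\frac{56L}\tau\cdot\frac d{\kappa h}.\tag{6.4}$$

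It remains to show that $d/(\kappa h)\le12LH$. We use $d\nu=\min\{1,m/n\}$, $d\le m/n$ and $1/h\le\nu+1$. For $\delta>0$,

$$\frac d{\kappa h}=\frac{6Ld\sqrt{\nu/h}}\epsilon\le\frac{6L}\epsilon\big(d\nu+\sqrt{d\cdot d\nu}\big)\le12LH.$$

For $\delta=0$, we have $d/(\kappa h)\le(2L/\epsilon)(d\nu+d)\le4LH$. By (6.4), some member of $T$ gains at most the third factor in (6.1). □

# Chapter 7: Optimality

## 7.1 Preliminaries

Call a mechanism *admissible* if it is $(\epsilon,\delta)$-marginally private with $\delta\le1/n^2$, and its expected load is at most $\tau c$ on every profile. Say that it *achieves* $\rho$ if, on every profile, its outcome lies in the $\rho$-core with probability at least $1/2$. All profiles in this chapter are binary.

We need two standard consequences of privacy, proved in Appendix A.1.3.

**Lemma 11.** *Consider an $(\epsilon,\delta)$-marginally private mechanism. Let $X,X'$ be agent $i$'s vectors on two profiles that agree at $i$ and differ in at most $k$ reports.*

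*(a) If $0\le F\le B$, then $\mathbb EF(X)\le e^{k\epsilon}(\mathbb EF(X')+k\delta B)$.*

*(b) If $k=1$ and $|F|\le B$, then $\mathbb EF(X)\le\mathbb EF(X')+2\epsilon\,\mathbb E|F(X')|+2\delta B$.*

## 7.2 Small shares

The first obstruction is that an agent must not learn whether $1/\epsilon$ others have the same interests as she does.

**Theorem 12.** *If an admissible mechanism achieves $\rho$, then*

$$\rho\ge\frac1{1760\,\tau}\min\Big\{n,\frac mc,\frac m{\epsilon n},\frac1\epsilon\Big\}.$$

*Proof.* Let $k=\lfloor\min\{n,1/\epsilon\}\rfloor$, $M=\lceil kb\rceil\le m$ and $N=\min\{n,\lfloor m/M\rfloor\}$. Take $N$ disjoint blocks of $M$ items. Assign a block to each agent, using each block at most $\lceil n/N\rceil\le2n/N$ times, and then permute the agents uniformly at random. In the resulting profile $u$, each agent values exactly the items of her block.

Total utility is at most $2n/N$ times the load. Hence there is a fixed set $K$ of $k$ agents whose expected utilities average at most $2\tau c/N$.

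Fix $i_0\in K$, and obtain $\hat u$ by giving every member of $K$ the block of $i_0$. For $i\in K$, exchange the reports of $i$ and $i_0$ in $u$. The result has the same distribution as $u$, and it agrees with $\hat u$ at $i$ and outside $K$. By Lemma (11a), the expected utilities of $K$ on $\hat u$ average at most

$$e\Big(\frac{2\tau c}N+k\delta M\Big)\le W:=\frac{11\tau c}N.$$

Here we used $k\delta M\le1/n+b\le2b\le2\tau c/N$.

By Markov's inequality, with probability at least $4/5$, at least half of $K$ have utility below $10W$. These agents can afford a total of $kb/2$ of their common block. Therefore $\rho>kb/(20W)=kN/(220\tau n)$.

Finally, $M\le2\max\{1,kb\}$ gives $kN/n\ge\frac14\min\{k,\ km/n,\ m/c\}$. Substituting $k\ge\frac12\min\{n,1/\epsilon\}$ and using $c\ge1$ completes the proof. □

## 7.3 Large shares

We now formalize the example in §1. If each item were valued by either one agent or a whole group, an approximately private mechanism could exploit the gap between the two. We therefore include all intermediate levels of popularity.

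Fix an integer $k$ with $2\le k\le n$ and a real $M$ with $0<M\le m/(2n)$. Form $\lfloor n/k\rfloor$ disjoint groups of $k$ agents. These contain $n'\ge n/2$ agents, and the remaining agents value nothing.

Independently for each item $j$, draw the set $S_j$ of agents who value it. For a nonempty set $S$ of $s$ agents from a single group, let

$$\mathbb P(S_j=S)=\frac Mm\Big(\mathbf 1[s=1]+\int_0^1q^{2(s-1)}(1-q^2)^{k-s}\,dq\Big).\tag{7.1}$$

All remaining probability goes to $S_j=\emptyset$. By the binomial theorem, the sets containing a given grouped agent have total probability $2M/m$. Since $2Mn/m\le1$, this defines a distribution.

The distribution has the same description from the viewpoint of each grouped agent $i$:

> (∗) Conditioned on $i\in S_j$, a number $q_j$ is zero with probability $1/2$ and is otherwise uniform on $(0,1)$. Every other member of her group then values $j$ independently with probability $q_j^2$.

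Let $V_i=\mathbb EU_i$, and let $O_i=\mathbb E\sum_{j:S_j=\{i\}}x_{ij}$ be her expected utility from items that only she values. Both expectations include the random profile. The next lemma says that these two quantities are comparable, up to an allowance for privacy. Its proof is in Appendix A.1.4.

**Lemma 13.** *Under (7.1), every $(\epsilon,\delta)$-marginally private mechanism satisfies, for each grouped agent $i$,*

$$V_i\le4O_i+16k^2\epsilon^2+4k\delta M.\tag{7.2}$$

*If $\delta=0$, it also satisfies*

$$V_i\le4O_i+2k\epsilon.\tag{7.3}$$

We choose the largest groups for which this allowance is of the order of $\tau b$:

$$k=\begin{cases}\lfloor\min\{n,\ m/c,\ \sqrt{\tau b}/\epsilon\}\rfloor&\text{if }\delta>0,\\ \lfloor\min\{n,\ m/c,\ \tau b/\epsilon\}\rfloor&\text{if }\delta=0.\end{cases}\tag{7.4}$$

The resulting violation of the core involves a quarter of all agents. It also survives a small constant additive slack, as allowed in [15], when utilities are normalized to sum to one.

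**Theorem 14.** *Suppose that $\tau b\ge1$ and that $k$ in (7.4) is at least $10^5\tau$. For every admissible mechanism, there is a profile on which the following holds with probability at least $7/10$. Some set $T$ of at least $n/4$ agents can afford an allocation $z$ with*

$$u_i^Tz>\frac{k}{3\cdot10^6\,\tau}\,U_i+\frac{\|u_i\|_1}{112}\qquad\text{for every }i\in T.$$

*Proof.* Draw the profile from (7.1) with $M=kb/160$. Then $625\le M\le m/(2n)$.

Items valued by a single agent cannot be shared, so $\sum_iO_i\le\tau c$. By Lemma (13) and (7.4),

$$\frac1{n'}\sum_{i\text{ grouped}}V_i\le8\tau b+16\tau b+\frac{k^2\delta b}{40}\le25\tau b.\tag{7.5}$$

Call item $j$ *popular* if $|S_j|>k/2$, and let $z$ be the indicator vector of the popular items. Since $\mathbb E\sum_j|S_j|\le2Mn$, we have $\mathbb E\|z\|_1\le4Mn/k=c/40$. Hence $\|z\|_1\le c/4$ with probability at least $9/10$.

In (∗), an item with $q_j^2\ge1/2$ is popular with probability at least $1/2$. An item valued by $i$ is therefore popular with probability at least $(1-2^{-1/2})/4>1/14$. Thus $u_i^Tz$ is binomial with mean at least $M/7$, while $\|u_i\|_1$ is binomial with mean $2M$. Chebyshev's inequality gives

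$$\mathbb P\big(u_i^Tz<M/14\ \text{ or }\ \|u_i\|_1>4M\big)\le\frac{28}M+\frac1{2M}\le\frac1{20}.\tag{7.6}$$

Let $T$ consist of the grouped agents with

$$u_i^Tz\ge M/14,\qquad\|u_i\|_1\le4M,\qquad U_i<500\tau b.$$

By (7.5), (7.6) and Markov's inequality, the expected fraction of grouped agents outside $T$ is at most $1/10$. So $|T|\ge n'/2\ge n/4$ with probability at least $4/5$. With probability at least $7/10$, this event and $\|z\|_1\le c/4$ both hold, and then $T$ can afford $z$.

For $i\in T$, the first term on the right of the claimed inequality is below $M/28$, and the second is at most $M/28$. The inequality follows. Averaging over the random profile gives a fixed profile with the same probability bound. □

## 7.4 Optimality of Algorithm (1)

**Theorem 15.** *Let $0<\epsilon\le1$ and $0\le\delta\le1/n^2$. If an $(\epsilon,\delta)$-marginally private mechanism has expected load at most $\tau c$ on every profile and achieves $\rho$, then*

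$$\rho\ge\max\{1,\ \gamma G/\tau\},\qquad\text{where }\gamma=10^{-8}.$$

*Proof.* We have $\rho\ge1$ by definition. If $\tau b<1$, then $G$ is at most twice the minimum in Theorem (12), and that theorem applies.

If $\tau b\ge1$, then $G\le4k$ for the $k$ in (7.4). When $k<10^5\tau$, the claim follows from $\rho\ge1$. Otherwise Theorem (14) gives $\rho>k/(3\cdot10^6\tau)$. □

Theorems (10) and (15) differ by a factor $O(L^2)$ for all $n,m,c$ and $\tau$.

**Corollary 16.** *Fix $\epsilon$, and let $\tau=1$ and $m\ge2$. In the worst case over $n$ and $c$, the best factor achievable under joint privacy is $m^{1/4}$ for $\delta=m^{-3}$, and $m^{1/3}$ for $\delta=0$. Both bounds are tight within $O(\log^2m)$.*

*Proof.* If $b\le1$, then $G\le2/\epsilon$. If $b>1$ and $\delta>0$, then $G^4\le n(m/c)(2\sqrt b/\epsilon)^2=4m/\epsilon^2$. This order is attained at $n=\lceil m^{1/4}\rceil$ and $c=m^{3/4}$. If $b>1$ and $\delta=0$, then $G^3\le n(m/c)(2b/\epsilon)=2m/\epsilon$. This order is attained at $n=\lceil m^{1/3}\rceil$ and $c=m^{2/3}$. Apply Theorems (7), (10) and (15). □

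# Chapter 8: Feasibility

The algorithm of [15] may exceed the capacity. Our bounds show how large the excess must be if it is to make up for the loss of fairness.

**Theorem 17.** *Suppose that an admissible mechanism achieves $\rho$, and let*

$$R=1+\min\Big\{n,\ \frac mc,\ \frac m{\epsilon n},\ \frac1\epsilon+\frac b{\epsilon^2}\Big\}.$$

*(a) If $\delta>0$, then $\tau=\Omega(R/\rho^2)$. Conversely, a jointly private mechanism achieves the factor 8 with $\tau=O(L^4R)$, where $\beta=1/2$.*

*(b) If $\delta=0$ and $b>\epsilon\rho/\gamma$, then $\tau\ge(\gamma/\rho)\min\{n,m/c\}$.*

*Proof.* Theorem (15) gives $\tau\ge\gamma G/\rho$.

For (a), the lower bound follows from this and $\tau\ge1$ unless $G=(1+\sqrt{\tau b})/\epsilon$. In that case we get both $\tau\ge\gamma/(\epsilon\rho)$ and $\tau\ge\gamma^2b/(\epsilon\rho)^2$, which again suffices. For the converse, take $\tau=AL^4R$ with a large absolute constant $A$. If $\tau c\ge m$, store everything. Otherwise the term that attains the minimum in $R$ makes the corresponding term in (6.1) at most 8.

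For (b), $G=(1+\tau b)/\epsilon$ would imply $\rho\ge\gamma b/\epsilon$, contrary to the assumption. Also $m/(\epsilon n)\ge m/c$, since $b>\epsilon$. Hence $G=\min\{n,m/c\}$. □

Under the assumption of part (b), a purely private mechanism with a constant factor needs, up to a constant, enough space either to store every item or to give every agent her own cache of size $c$.

For $\tau=1$, Algorithm (1) guarantees only a fraction of the sharing incentive. Some such loss is necessary under pure or Rényi privacy.

**Theorem 18.** *Let $m\ge n\lceil c\rceil$. Suppose that on every profile a mechanism almost surely satisfies sharing incentive and has load at most $c$. Suppose also that changing another agent's report preserves the null events of each $x_i$, as it does under pure or Rényi marginal privacy. Then on some profile the outcome almost surely lies outside the $\rho$-core for every $\rho<n$.*

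*Proof.* Take $n$ disjoint blocks of $\lceil c\rceil$ items. If the agents value distinct blocks, each receives at least $b$ and their utilities sum to at most $c$. So each receives exactly $b$ almost surely.

Start from such a profile in which agent $i$ holds the first block, and move the other agents to that block one at a time. Her utility remains $b$ almost surely. This holds for every $i$. Hence, when all agents value the first block, each receives $b$, while together they can afford utility $c=nb$ for everyone. □

# Appendix A: Lemmas

## A.1 Proof of Lemmas

### A.1.1 Proof of Lemma (6)

*Proof.* Put $s=\lambda t_o$ and $\mu=\mathbb E_P[s-s^2]$. We have $P(o)/P'(o)=e^{t_o}\mathbb E_Pe^{-t}$. Jensen's inequality and $e^{-s}\le1-s+s^2$ give

$$(\mathbb E_Pe^{-t})^\lambda\le\mathbb E_Pe^{-s}\le1-\mu.$$

Apply $\ln(1+r)\ge r-r^2$, valid for $r\ge-1/2$, to $r=s-s^2$. Since $|s|\le1/3$, we have $r\ge-4/9$ and $r^2\le2s^2$. Thus $e^{s-3s^2}\le1+s-s^2$, and $\mathbb E_Pe^{s-3s^2}\le1+\mu$. The expectation in the lemma is at most $(1+\mu)(1-\mu)\le1$. □

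### A.1.2 Proof of Lemma (9)

*Proof.* By (4.2), $\kappa\theta\ge2L$ and $\theta C/(6h)\ge nL$. Recall that $0\le\Phi\le nL$.

Suppose $\delta>0$. In one draw, comparison with the weight of *stop* shows that an item with gain below $\theta/2$ is chosen with probability at most $me^{-L}$. If some gain exceeds $2\theta$, then *stop* is chosen with probability at most $e^{-L}$. At most $m^2$ draws have an open item. Hence, except with probability $2m^3e^{-L}\le\beta$, neither event ever occurs. In that case all final gains are at most $2\theta$, and $\theta\|y\|_1/(2h)\le\Phi(y)\le nL$. The latter gives $\|y\|_1\le C/3$.

Suppose $\delta=0$. If $j$ is open and $g_j(y)>2\theta$, then $y+he_j$ is at least $e^{\kappa\theta}$ times as likely as $y$. The map $y\mapsto y+he_j$ is injective, so this event has probability at most $e^{-L}$ for each $j$.

If $\|y\|_1>C/3$, then $\Phi(y)\le\theta\|y\|_1/(2h)$, so the weight of $y$ is at most $e^{-L\|y\|_1/h}$. The zero vector has weight 1. These vectors therefore have total probability at most

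$$(1-e^{-L})^{-m}-1\le2me^{-L}.$$

The overall failure probability is at most $3me^{-L}\le\beta$. □

### A.1.3 Proof of Lemma (11)

*Proof.* For (a), change the reports one at a time and apply (5.1). For (b), apply (5.1) in opposite directions to the positive and negative parts of $F$:

$$\mathbb EF_+(X)\le e^\epsilon\mathbb EF_+(X')+\delta B,\qquad\mathbb EF_-(X)\ge e^{-\epsilon}\mathbb EF_-(X')-\delta B.$$

Subtract, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$. □

### A.1.4 Proof of Lemma (13)

*Proof.* Fix $i$. Generate the profile by first drawing $J=\{j:i\in S_j\}$, then the sets $S_j$ for $j\notin J$, and finally the variables $q_j$ and sets $S_j$ for $j\in J$ according to (∗). The mechanism sees the profile, but not the variables $q_j$.

Let $J^0=\{j\in J:q_j=0\}$ and $J^1=J\setminus J^0$, so that $\mathbb E|J^1|=M$. Let $V^0$ and $V^1$ be agent $i$'s expected utilities from these two sets. Then $V_i=V^0+V^1$. Every $j\in J^0$ has $S_j=\{i\}$, so $V^0\le O_i$.

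*Step 1: a correlation identity.* For another member $\ell$ of her group and $j\in J^1$, define

$$\sigma_{\ell j}=\begin{cases}2(1-q_j)/q_j&\text{if }u_{\ell j}=1,\\-2q_j/(1+q_j)&\text{if }u_{\ell j}=0.\end{cases}$$

This is $(1-q_j)$ times the derivative in $q_j$ of the log-likelihood of $u_{\ell j}$. Conditioned on $q_j=q$, direct calculation gives

$$\mathbb E\sigma_{\ell j}=0,\qquad\mathbb E|\sigma_{\ell j}|=4q(1-q)\le1,\qquad\mathbb E\sigma_{\ell j}^2=\frac{4(1-q)}{1+q}\le4.\tag{A.1}$$

Fix $J$ and $j\in J$, and let $f(q)=\mathbb E[x_{ij}\mid J,\ q_j=q]$. The outcome depends on $q_j$ only through $k-1$ Bernoulli variables. Hence $f$ is a single polynomial on $[0,1)$, including at the atom $q=0$. Integrating by parts and differentiating the Bernoulli likelihood, we obtain

$$\int_0^1f(q)\,dq-f(0)=\int_0^1(1-q)f'(q)\,dq=\int_0^1\mathbb E\Big[x_{ij}\sum_\ell\sigma_{\ell j}\ \Big|\ J,\ q_j=q\Big]dq.$$

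Multiply by $1/2$, sum over $j\in J$, and average over $J$. This gives

$$V^1-V^0=\sum_\ell\mathbb EZ_\ell,\qquad\text{where }Z_\ell=\sum_{j\in J^1}x_{ij}\sigma_{\ell j}.\tag{A.2}$$

*Step 2: privacy bounds each correlation.* Fix $\ell$. Obtain $u'$ by redrawing $u_{\ell j}$ for all $j\in J^1$, independently and with the same probabilities $q_j^2$. Let $x'$ be the outcome of an independent run on $u'$. Put $Z'_\ell=\sum_{j\in J^1}x'_{ij}\sigma_{\ell j}$, where the scores still refer to $u$.

Conditioned on $(J,q,u',x')$, these scores are independent and satisfy (A.1). Moreover, $(J,q,x')$ has the same distribution as $(J,q,x)$. Since $x'_{ij}\in[0,1]$,

$$\mathbb EZ'_\ell=0,\qquad\mathbb E(Z'_\ell)^2\le4\,\mathbb E\sum_{j\in J^1}(x'_{ij})^2\le4V_i.$$

The profiles $u$ and $u'$ differ only at $\ell\ne i$. Apply Lemma (11b) conditioned on $(J,q,u,u')$, with $B=\sum_{j\in J^1}|\sigma_{\ell j}|$. By (A.1), $\mathbb EB\le M$, so

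$$\mathbb EZ_\ell\le4\epsilon\sqrt{V_i}+2\delta M.$$

Substituting into (A.2), we get

$$V_i-2V^0\le4k\epsilon\sqrt{V_i}+2k\delta M\le\frac{V_i}2+8k^2\epsilon^2+2k\delta M.$$

Together with $V^0\le O_i$, this proves (7.2).

*Step 3: pure privacy.* Suppose $\delta=0$. Set $\xi_j=1/2$ for $j\in J^1$ and $\xi_j=-3/2$ for $j\in J^0$. Given $J$, these variables are independent and take each value with probability $1/2$. For $t\in[0,1]$,

$$\mathbb Ee^{t\xi_j}=\tfrac12\big(e^{t/2}+e^{-3t/2}\big)\le1,$$

because the middle expression is convex and is at most 1 at both endpoints.

Let $x''$ be the outcome of an independent run in which the other members of $i$'s group report zero. That profile is determined by $J$ and $(S_j)_{j\notin J}$. Hence $x''$ is independent of $\xi$ given $J$. By Lemma (11a),

$$\mathbb E\exp\Big(\sum_{j\in J}\xi_jx_{ij}\Big)\le e^{k\epsilon}\,\mathbb E\exp\Big(\sum_{j\in J}\xi_jx''_{ij}\Big)\le e^{k\epsilon}.$$

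Jensen's inequality gives $V^1/2-3V^0/2\le k\epsilon$. Therefore $V_i\le4V^0+2k\epsilon$, which proves (7.3). □
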